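\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mb}{\overline{m}}

\title{The MPEC-MFCQ in hyperparameter optimization for support vector
classification: a short proof from a Slater point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the regularization parameter of $l_1$-loss support vector
classification (SVC) by cross-validation leads to a mathematical program with
equilibrium constraints (MPEC). The main theorem of Li, Li and Zemkoho on this
MPEC says that the active constraint gradients are positive-linearly independent
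at every feasible point, a property they call the MPEC-MFCQ. We prove the
theorem in a few lines, with no case distinction and no auxiliary result: the
constraint functions are affine, and one explicit point makes all of them
positive. Two complements follow. The stronger conditions that carry the same
name elsewhere fail at some feasible point for every data set. The property
proved here is nevertheless enough for the limit points of the Scholtes global
relaxation method (GRM) to be C-stationary.
\end{abstract}

\section{Introduction}

The accuracy of a support vector classifier depends on a regularization
parameter $C$, which is commonly tuned by cross-validation. Since every
evaluation of the validation error requires solving training problems, the
tuning is a bilevel program, and the optimality conditions of the training
problems turn it into an MPEC.

Several authors have studied this reformulation. Kunapuli et al.\ \cite{KBHP}
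use it for model selection in SVC, counting misclassified points by a linear
program due to Mangasarian \cite{Man94}. Li, Li and Zemkoho \cite{LLZ} treat the
model with the single hyperparameter $C$ and solve it by the GRM of Scholtes
\cite{Sch}. Their main theorem \cite[Theorem 3]{LLZ} asserts a
Mangasarian--Fromovitz-type constraint qualification, the MPEC-MFCQ, at every
feasible point. Its proof classifies the training and validation points by
their position relative to the classifier, matches these classes with twelve
index sets, assembles a $14\times5$ block matrix of gradients, and eliminates
the multipliers through three lemmas on submatrices.

Later work turns to versions of the MPEC-MFCQ in which some or all multipliers
are free in sign. Ward et al.\ \cite{WZA} compare two such versions and prove
convergence of the GRM under the weaker one. Qian et al.\ \cite{QLZ} verify that
version for a model with feature selection, assuming among other things that a
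Gram matrix is positive definite. J.~Li, Q.~Li and Zemkoho \cite{LLZ2} give
conditions under which the two versions hold for the MPEC of \cite{LLZ}. These
are conditional results on stronger properties. For the unconditional theorem of
\cite{LLZ}, the original proof is the only one we know, and one may ask how much
of its analysis of the data points is needed.

We show that none of it is. Firstly, we prove the theorem for all data and all
feasible points by writing down one point at which every constraint function is
positive. The passage from such a point to positive-linear independence is the
classical argument that Slater's condition implies the MFCQ; see, e.g.,
\cite{Man69} for background. What we add is the observation that it applies
here, because the Slater point need not satisfy the complementarity conditions.
Secondly, we show that the theorem cannot be upgraded to either of the stronger
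versions. Thirdly, we derive from the theorem, as it stands, the two conclusions
about the GRM for which it is used in \cite{LLZ}. The proof of the theorem does
not depend on the second or third part.

Section~\ref{sec2} recalls the model and the constraint qualification.
Section~\ref{sec3} contains the proof and the counterexample to the stronger
versions. Section~\ref{sec4} deals with the GRM, and Section~\ref{sec5}
concludes.

\medskip
\noindent\textbf{Notations.} The vectors $\zero$ and $\one$ of zeros and ones
have the dimension dictated by the context. Inequalities between vectors, strict
or not, are componentwise, and $a\perp b$ means $a^\top b=0$. Tuples of vectors
are identified with the stacked column vector. Statement numbers in \cite{LLZ}
refer to the arXiv version of October 2021.

\section{The bilevel model and its single-level reformulation}\label{sec2}

This section only fixes the problem and the definition, both taken from
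\cite{LLZ}.

\subsection{The MPEC reformulation}

Labelled points $(x_i,y_i)\in\R^n\times\{\pm1\}$ are divided into $T$ folds. For
$t=1,\dots,T$, let $A^t\in\R^{m_1\times n}$ and $B^t\in\R^{m_2\times n}$ have as
rows the vectors $y_ix_i^\top$ of the $t$-th validation set and the $t$-th
training set, respectively. Given $C\ge0$, the $t$-th classifier $w^t$ minimizes
\[
\tfrac12\|w\|_2^2+C\sum_{i=1}^{m_2}\max\{0,\,1-(B^tw)_i\},
\]
and the upper level chooses $C$ to minimize the proportion of negative entries
in $A^1w^1,\dots,A^Tw^T$.

Let $A$ and $B$ be the block diagonal matrices with blocks $A^t$ and $B^t$. Put
$\mb=2T(m_1+m_2)$ and $v=(C,\zeta,z,\alpha,\xi)\in\R^{\mb+1}$, where
$\zeta,z\in\R^{Tm_1}$ and $\alpha,\xi\in\R^{Tm_2}$. The MPEC associated in
\cite{LLZ} with the bilevel model is
\begin{equation}\label{mpec}
\min_{v}\ F(v):=\frac{1}{Tm_1}\one^\top\zeta
\qquad\text{s.t.}\qquad \zero\le H(v)\perp G(v)\ge\zero,
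\end{equation}
where $G,H:\R^{\mb+1}\to\R^{\mb}$ are the affine maps
\begin{equation}\label{GH}
G(v)=\begin{bmatrix}
AB^\top\alpha+z\\ \one-\zeta\\ BB^\top\alpha-\one+\xi\\ C\one-\alpha
\end{bmatrix},
\qquad
H(v)=\begin{bmatrix}\zeta\\ z\\ \alpha\\ \xi\end{bmatrix}.
\end{equation}

\subsection{The MPEC-MFCQ}

At a feasible point $v$, the indices $1,\dots,\mb$ are partitioned into
\begin{gather*}
I_G=\{i\mid G_i(v)=0<H_i(v)\},\qquad I_H=\{i\mid H_i(v)=0<G_i(v)\},\\
I_{GH}=\{i\mid G_i(v)=H_i(v)=0\}.
\end{gather*}

\begin{definition}[{\cite[Definition 2]{LLZ}}]\label{def}
The MPEC-MFCQ holds at a feasible point $v$ of \eqref{mpec} if the active
gradients are positive-linearly independent, that is, if
\begin{equation}\label{dep}
\sum_{i\in I_G\cup I_{GH}}\delta_i\nabla G_i(v)
+\sum_{i\in I_H\cup I_{GH}}\beta_i\nabla H_i(v)=\zero
\end{equation}
with all $\delta_i\ge0$ and $\beta_i\ge0$ forces every $\delta_i$ and $\beta_i$
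to be zero.
\end{definition}

\section{Fulfilment of the MPEC-MFCQ}\label{sec3}

The idea is to read \eqref{dep} as a statement about function values. It says
that a certain affine function is constant, and we evaluate that function at two
points.

\subsection{The main result}

\begin{theorem}[{\cite[Theorem 3]{LLZ}}]\label{main}
The MPEC-MFCQ holds at every feasible point of \eqref{mpec}.
\end{theorem}

\begin{proof}
Let $\bar v$ be the point with $C=2$, $\zeta=\frac12\one$, $z=s\one$,
$\alpha=\one$, $\xi=s\one$. For $s$ large enough,
\[
G(\bar v)=\bigl(AB^\top\one+s\one,\ \tfrac12\one,\ BB^\top\one+(s-1)\one,\
\one\bigr)>\zero,
\qquad
H(\bar v)=\bigl(\tfrac12\one,\ s\one,\ \one,\ s\one\bigr)>\zero.
\]
Let $v$ be feasible and let \eqref{dep} hold with $\delta_i,\beta_i\ge0$. The
affine function
\[
\varphi=\sum_{i\in I_G\cup I_{GH}}\delta_iG_i
+\sum_{i\in I_H\cup I_{GH}}\beta_iH_i
\]
has zero gradient, so it is constant. Each of its terms vanishes at $v$, hence
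$\varphi(\bar v)=\varphi(v)=0$. Since all $G_i(\bar v)$ and $H_i(\bar v)$ are
positive, every $\delta_i$ and $\beta_i$ is zero.
\end{proof}

\begin{remark}
The proof uses no property of the data, and $AB^\top$ and $BB^\top$ may be
replaced by arbitrary matrices of the same sizes. It also covers feasible points
at which $z_i=1-\zeta_i=0$ for some $i$, such as $v=(0,\one,\zero,\zero,\one)$.
This case is absent from the classification in \cite[Proposition 5(b)]{LLZ}.
\end{remark}

\subsection{The role of the sign restrictions}

Two stronger conditions are also called MPEC-MFCQ; see
\cite[Definitions 2.2 and 2.3]{LLZ2}. For problem \eqref{mpec}, the
\emph{MPEC-MFCQ-T} requires that \eqref{dep} have no nonzero solution at all.
The \emph{MPEC-MFCQ-R} requires that it have no nonzero solution with
$\delta_i,\beta_i\ge0$ for $i\in I_{GH}$, the other coefficients being free.
Neither can replace Definition~\ref{def} in Theorem~\ref{main}.

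\begin{proposition}\label{sharp}
For every data set, $v=(0,\frac12\one,\zero,\zero,\one)$ is a feasible point of
\eqref{mpec} at which the MPEC-MFCQ-R, and hence the MPEC-MFCQ-T, fails.
\end{proposition}

\begin{proof}
We have $G(v)=(\zero,\frac12\one,\zero,\zero)$ and
$H(v)=(\frac12\one,\zero,\zero,\one)$. Thus $v$ is feasible, and $I_{GH}$
consists of the indices of the third block. Let $r^\top$ be the first row of
$AB^\top$ and let $\sigma=r^\top\one$. The identity
\[
(AB^\top\alpha+z)_1-z_1+\sum_{j=1}^{Tm_2}r_j(C-\alpha_j)
-\sigma(C-\alpha_1)-\sigma\alpha_1=0
\]
holds on all of $\R^{\mb+1}$ and involves only components of $G$ and $H$ that
vanish at $v$. Differentiating it gives a solution of \eqref{dep} with
$\delta_1=1$. The only term with index in $I_{GH}$ is the last one, and its
coefficient becomes nonnegative after multiplying the identity by $-1$ if
necessary.
\end{proof}

\section{Consequences for the global relaxation method}\label{sec4}

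The GRM computes stationary points, for parameters $\tau\downarrow0$, of
\begin{equation}\label{nlp}
\min_u\ F(u)\quad\text{s.t.}\quad G_i(u)\ge0,\quad H_i(u)\ge0,\quad
G_i(u)H_i(u)\le\tau,\quad i=1,\dots,\mb.
\tag{NLP-$\tau$}
\end{equation}
In \cite[Theorems 1 and 2]{LLZ}, the regularity of these problems and the
convergence of the method are quoted from Hoheisel et al.\ \cite{HKS}. The
hypothesis in \cite{HKS} is the MPEC-MFCQ-T, however, and the convergence result
of \cite{WZA} assumes the MPEC-MFCQ-R. By Proposition~\ref{sharp}, neither holds
at all feasible points. We therefore show that Theorem~\ref{main} itself
suffices. The normalization of multipliers below is the usual argument, as in
\cite{HKS}. The additional step uses a constant affine function once more, this
time to rule out negative multipliers.

\subsection{Multipliers of the relaxed problem}

Let $P$ and $Q$ be the constant Jacobians of $G$ and $H$. Let $\tau>0$, let $u$
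be feasible for \eqref{nlp}, and let $\lambda,\mu,\eta\ge\zero$ satisfy
\[
\lambda_iG_i(u)=\mu_iH_i(u)=\eta_i\bigl(\tau-G_i(u)H_i(u)\bigr)=0,
\qquad i=1,\dots,\mb.
\]
Put $\gamma_i=\lambda_i-\eta_iH_i(u)$ and $\nu_i=\mu_i-\eta_iG_i(u)$. We call any
$(\gamma,\nu)$ obtained in this way a \emph{multiplier pair} at $(u,\tau)$.
Positive multiples of multiplier pairs are multiplier pairs. If $\eta_i>0$, then
$G_i(u)H_i(u)=\tau$, so both factors are positive and $\lambda_i=\mu_i=0$.
Hence, according as $\eta_i=0$ or $\eta_i>0$,
\begin{equation}\label{alt}
\begin{aligned}
\text{either}\quad&\gamma_i,\nu_i\ge0\quad\text{and}\quad
\gamma_iG_i(u)=\nu_iH_i(u)=0,\\
\text{or}\quad&\gamma_i,\nu_i<0\quad\text{and}\quad
\gamma_iG_i(u)=\nu_iH_i(u)<0.
\end{aligned}
\end{equation}
In particular, $(\gamma,\nu)$ is zero only if $(\lambda,\mu,\eta)$ is. Moreover,
\[
P^\top\gamma+Q^\top\nu=\sum_{i=1}^{\mb}\bigl(\lambda_i\nabla G_i(u)
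+\mu_i\nabla H_i(u)-\eta_i\nabla(G_iH_i)(u)\bigr).
\]
So $u$ is a stationary (Karush--Kuhn--Tucker) point of \eqref{nlp} exactly when
$P^\top\gamma+Q^\top\nu=\nabla F$ for some multiplier pair. The standard MFCQ for
\eqref{nlp} at $u$, in its dual form, says that
$P^\top\gamma+Q^\top\nu\ne\zero$ for every nonzero multiplier pair.

\begin{lemma}\label{lem}
Let $v$ be feasible for \eqref{mpec}. Let $\tau_k>0$, let $v^k$ be feasible for
{\rm(NLP-$\tau_k$)} with $v^k\to v$, and let $(\gamma^k,\nu^k)$ be a multiplier
pair at $(v^k,\tau_k)$.
\begin{itemize}
\item[\rm(a)] Every accumulation point $(\gamma,\nu)$ of $\{(\gamma^k,\nu^k)\}$
satisfies
\begin{equation}\label{Csign}
\gamma_iG_i(v)=\nu_iH_i(v)=0\quad\text{and}\quad\gamma_i\nu_i\ge0,
\qquad i=1,\dots,\mb.
\end{equation}
\item[\rm(b)] If $\{P^\top\gamma^k+Q^\top\nu^k\}$ is bounded, then so is
$\{(\gamma^k,\nu^k)\}$.
\end{itemize}
\end{lemma}

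\begin{proof}
(a) By \eqref{alt}, $\gamma_i^k\nu_i^k\ge0$ and
$\gamma_i^kG_i(v^k)=\nu_i^kH_i(v^k)$. Both relations pass to the limit, and at
least one of $G_i(v)$ and $H_i(v)$ is zero.

(b) Suppose not. Passing to a subsequence and dividing each pair by its norm, we
may assume that $(\gamma^k,\nu^k)\to(\gamma,\nu)\ne\zero$ with
$P^\top\gamma+Q^\top\nu=\zero$. The affine function
$\varphi=\gamma^\top G+\nu^\top H$ is then constant, and $\varphi(v)=0$ by (a).
Fix $k$ so large that each nonzero entry of $(\gamma,\nu)$ has the same sign as
the corresponding entry of $(\gamma^k,\nu^k)$. By \eqref{alt}, in the sum
\[
0=\varphi(v^k)=\sum_{i=1}^{\mb}\gamma_iG_i(v^k)+\sum_{i=1}^{\mb}\nu_iH_i(v^k)
\]
each positive coefficient multiplies zero, while each negative coefficient
multiplies a positive number. Hence no coefficient is negative. By (a), only
functions that vanish at $v$ have nonzero coefficients. Thus $(\gamma,\nu)$ gives
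a nonzero nonnegative solution of \eqref{dep}, contrary to Theorem~\ref{main}.
\end{proof}

\subsection{The convergence result}

A feasible point $v$ of \eqref{mpec} is \emph{C-stationary} if
$\nabla F=P^\top\gamma+Q^\top\nu$ for some $\gamma,\nu$ with $\gamma_i=0$ on
$I_H$, $\nu_i=0$ on $I_G$, and $\gamma_i\nu_i\ge0$ on $I_{GH}$. These three
conditions together are equivalent to \eqref{Csign}.

\begin{theorem}\label{conv}
The following statements hold for every data set.
\begin{itemize}
\item[\rm(a)] Each feasible point $v$ of \eqref{mpec} has a neighborhood $N$ such
that, for every $\tau>0$, the standard MFCQ holds at all feasible points of
\eqref{nlp} in $N$.
\item[\rm(b)] If $\tau_k\downarrow0$ and stationary points $v^k$ of
{\rm(NLP-$\tau_k$)} converge to $v$, then $v$ is a C-stationary point of
\eqref{mpec}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Otherwise there are $\tau_k>0$, points $v^k\to v$ feasible for
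(NLP-$\tau_k$), and nonzero multiplier pairs at $(v^k,\tau_k)$ with
$P^\top\gamma^k+Q^\top\nu^k=\zero$. Rescaling the $k$-th pair to have norm $k$
contradicts Lemma~\ref{lem}(b).

(b) Taking limits in the constraints of (NLP-$\tau_k$) shows that $v$ is feasible
for \eqref{mpec}. Choose multiplier pairs with
$P^\top\gamma^k+Q^\top\nu^k=\nabla F$, which is a constant vector. By
Lemma~\ref{lem}(b), they have an accumulation point $(\gamma,\nu)$. It satisfies
$P^\top\gamma+Q^\top\nu=\nabla F$, and it satisfies \eqref{Csign} by
Lemma~\ref{lem}(a).
\end{proof}

\section{Conclusion}\label{sec5}

The theorem of Li, Li and Zemkoho holds because the affine system $G(v)>\zero$,
$H(v)>\zero$ has a solution, and a solution can be read off from the
constraints. The theorem does not extend to the MPEC-MFCQ-T or the MPEC-MFCQ-R,
but it does yield the local regularity of the relaxed problems and the
C-stationarity of the limit points of the GRM. Since the proofs of
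Theorems~\ref{main} and~\ref{conv} use nothing else about the model, they apply
to every problem of the form \eqref{mpec} with a linear objective and affine maps
$G$ and $H$ that are positive at a common point.

\end{document}
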